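# Multiple importance sampling from precomputed integrals: the limits of provably better counts

Claude

*Autonomous unpublished manuscript*

## Abstract

With equal counts for $n$ techniques, the balance heuristic has a second moment at most $n$ times that of the best mixture. Sbert, Havran and Szirmay-Kalos improve on equal counts with formulas built from a few precomputed integrals, and suggest that better estimators remain to be found. We determine how far this approach can go. Suppose that a formula reads the exact values of $m\ge n$ integrals, chosen freely but before the integrand is known. Up to powers of $\log n$, the best worst-case factor it can guarantee for the second moment is

$$\max\Big\{1,\ \min\Big\{\frac{n^{2/3}}{\log^2 m},\ \frac{n^{3/4}}{\log^3 m}\Big\}\Big\}.$$

Hence polynomially many integrals of any kind cannot improve the exponent $2/3$, which $n$ integrals already attain. For a constant factor above 1, $\exp(n^{1/4+o(1)})$ integrals are necessary and sufficient.

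The lower bound holds for indicator integrands on the unit interval. It extends to the variance of one-sample and multi-sample estimators with arbitrary weights. The results concern large $n$, and they do not restrict methods that store samples or choose new integrals as they run.

**Keywords:** Multiple importance sampling, Balance heuristic, Sample allocation, Lower bounds, Monte Carlo

**AMS Subject Classification:** primary 65C05; secondary 68Q17, 41A10

## 1 Introduction

*Multiple importance sampling* (MIS) [1, 2] estimates an integral by combining samples from $n$ probability density functions (pdfs), usually with the *balance heuristic*. The user must decide how many samples each technique receives. Equal counts need no knowledge of the integrand, and they lose at most a factor $n$ in the second moment.

Sbert, Havran and Szirmay-Kalos [3] argue that much can be gained from other counts. They propose three allocations, each a formula in a few integrals that are estimated beforehand or during the run, and they conclude that further analysis may lead to better estimators.

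Several other proposals have the same form. Havran and Sbert [4] use the variances of the individual techniques. The estimators of [5] and [6, Section 3.2] use the variances of the weighted contributions. Lu et al. [7] use two derivatives of the variance at equal counts, and Grittmann et al. [8] evaluate a list of candidate allocations. Such methods are convenient because each integral needs only one running sum. Other methods iterate and change the integrals at each step [9, 10], or store a pilot sample and solve a convex program on it [11].

We ask what the first kind of method could achieve with the best possible choice of integrals. They may be cross moments, histograms, derivatives of any order, or anything else, and the formula applied to them is arbitrary. We find the trade-off between their number and the worst-case guarantee, up to logarithmic factors, for every number $m\ge n$ of integrals. To our knowledge, no lower bound valid for all choices of integrals was known, nor that subexponentially many suffice for a nearly optimal mixture.

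In a wider context, this is a question about non-adaptive information [12]. Megow, Stein and Verschae [13] ask a related question for search problems, where a strategy is chosen from moments or a linear sketch of a distribution. Our lower bound borrows from Razborov [14] and from Sherstov's pattern matrix method [15] the idea of turning a signed measure that annihilates low-degree polynomials into an operator of small norm. See [16] for a recent use of this method in dimension lower bounds. Our upper bounds use the square-root saving in degree familiar from polynomial approximations of the OR function [17].

Rank bounds of this kind show that the values of a function cannot be recovered. An allocation formula only has to find a good point, so more is needed here. We construct many non-negative integrands that have exactly the same integrals and admit no common good allocation.

Section 2 gives the definitions and the main theorem, and Section 3 proves the lower bound. Section 4 treats $n$ integrals, and Section 5 gives the matching upper bound for larger numbers. The results are assembled in Section 6, and Section 7 concludes. Supporting proofs are in Appendices A and B.

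## 2 MIS variance and allocation rules

Table 1 lists the notation. Logarithms are to base 2 unless written $\ln$, and $n\ge2$. Unspecified constants are absolute unless stated otherwise.

**Table 1** Notation

| Symbol | Meaning |
|---|---|
| $\alpha,\beta$ | Allocations: non-negative vectors with sum 1 |
| $p_\alpha$, $\bar p$ | The mixtures $\sum_i\alpha_ip_i$ and $\frac1n\sum_ip_i$ |
| $F$, $\mathcal F$ | Multi-sample and one-sample estimators; a hat denotes the balance heuristic |
| $V_1$ | Variance times the total number of samples |
| $L$ | $\lceil\log(2n)\rceil$ |

### 2.1 Variance of the estimators

An *integrand* is a function $f\ge0$ that vanishes where $\bar p$ does and satisfies $0<\int f^2/\bar p<\infty$. We estimate $\mu=\int f$.

Let real weights $w_i$ sum to one where $f>0$, with $w_i=0$ where $\alpha_ip_i=0$. Put $M_i^2=\int w_i^2f^2/p_i$ and $\mu_i=\int w_if$. Summing over the techniques in use, we have [2, 3]

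$$V_1[F]=\sum_i\frac{M_i^2-\mu_i^2}{\alpha_i}\ \le\ \sum_i\frac{M_i^2}{\alpha_i}-\mu^2=V_1[\mathcal F]. \tag{1}$$

By the Cauchy–Schwarz inequality,

$$\sum_i\frac{M_i^2}{\alpha_i}\ \ge\ S_f(\alpha):=\int\frac{f^2}{p_\alpha}, \tag{2}$$

with equality for the balance heuristic $w_i=\alpha_ip_i/p_\alpha$. We write $S_f^*=\inf_\beta S_f(\beta)$.

### 2.2 Rules based on precomputed integrals

Fix the techniques. A *rule with $m$ integrals* consists of real functions $\phi_1,\dots,\phi_m$ and a map that turns the numbers

$$I_l(f)=\int\phi_l(x,f(x))\,dx,\qquad l=1,\dots,m,$$

into an allocation $\alpha$. The functions and the map may depend on the techniques in any way, but not on $f$. The map need not be continuous or efficiently computable. For example, $\alpha_i\propto M_{i,\mathrm{eq}}$ from [3] is a rule with the $n$ integrals

$$M_{i,\mathrm{eq}}^2=\int\frac{p_if^2}{(n\bar p)^2}.$$

The other allocations of [3] use at most $2n$ integrals.

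A rule has *factor* $\rho$ if, for every integrand, its integrals converge absolutely and $S_f(\alpha)\le\rho S_f^*$. By Eqs. 1 and 2, the balance heuristic with its allocation then satisfies

$$V_1[\hat F]\le V_1[\hat{\mathcal F}]\le\rho V_1[\mathcal F]+(\rho-1)\mu^2 \tag{3}$$

for every one-sample estimator $\mathcal F$ with any allocation. Equal counts have factor $n$, because $p_\beta\le n\bar p$. With $\rho=n$, Eq. 3 gives Eqs. 33–35 of [3].

Let $\rho(n,m)$ be the infimum of the numbers $\rho$ such that every family of $n$ techniques has a rule with $m$ integrals and factor $\rho$. Define

$$\Phi(n,t)=\max\{1,\min\{n^{2/3}/t^2,\ n^{3/4}/t^3\}\}.$$

**Theorem 1** *There are constants $c,C>0$ such that, for all $m\ge n\ge2$,*

$$c\,L^{-1}\,\Phi(n,\log m)\ \le\ \rho(n,m)\ \le\ C\,L^{9}\,\Phi(n,\log m).$$

The proof is completed in Section 6.

## 3 A lower bound for every rule

**Theorem 2** *There is a constant $c>0$ with the following property. For $m\ge n$, put*

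$$d=\lceil\log(n^2\sqrt m)\rceil,\qquad R=\min\Big\{\frac{n^{2/3}}{d^2L^{2/3}},\ \frac{n^{3/4}}{d^3L}\Big\},$$

*and suppose that $R\ge10$. There are $n$ piecewise constant pdfs on $[0,1]$, all at least $1/2$, for which the following holds.*

*Take any $\eta\in(0,1/2]$ and any rule with $m$ integrals that converge absolutely on indicator functions. Then there is an indicator integrand $f$ whose allocation $\alpha$ satisfies*

$$S_f(\alpha)\ge cR\,S_f^*,\qquad\text{and}\qquad \mu^2\le\eta S_f^*.$$

*For this $f$, every one-sample or multi-sample MIS estimator with allocation $\alpha$ has $V_1\ge\frac c2R\,S_f^*$.*

The best one-sample balance heuristic has $V_1\le S_f^*$, so the rule also loses a factor $cR/2$ in variance.

### 3.1 The techniques

Since $n\ge(Rd^3L)^{4/3}$ and $R\ge10$, we have

$$n\ge20d^2L,\qquad d^4L/n\le1/R. \tag{4}$$

Put $h=10d^2L$ and $A=\lfloor n/(2h)\rfloor\ge n/(4h)$. Define positive integers

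$$(g,s,r)=\begin{cases}\big(\lfloor R/2\rfloor,\ \lfloor\sqrt n/R\rfloor,\ 1\big)&\text{if }R\le\sqrt n,\\[2pt] \big(\lfloor n/(2R)\rfloor,\ 1,\ \lfloor R^2/n\rfloor\big)&\text{if }R>\sqrt n.\end{cases}$$

The definition of $R$ gives $d^6L^2\le\min\{n^{3/2}/R^2,\ n^2/R^3\}$. Using $\lfloor t\rfloor\ge t/2$ for $t\ge1$, we obtain in both cases

$$g^2s^2r\le\frac n2,\qquad gr\ge\frac R8,\qquad\frac{d^6L^2r}{sn}\le\frac2R. \tag{5}$$

Put $J=gr$ and $B=sJ$. Divide $[0,1]$ into equal cells, labelled by the elements $\omega=(y,z)$ of the group

$$\Gamma=\mathbb Z_A^{\,h}\times\mathbb Z_B^{\,gs}.$$

For each coordinate and each value $u$ it can take, introduce a technique that favours this value:

$$p_{a,u}=\tfrac12+\tfrac A2\mathbf 1[y_a=u],\qquad p'_{b,u}=\tfrac12+\tfrac B2\mathbf 1[z_b=u].$$

This gives $hA+gsB\le n$ pdfs. Let the remaining techniques be uniform. Translations of $\Gamma$ permute the techniques.

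### 3.2 Indistinguishable mass distributions

For $\nu:\Gamma\to[0,\infty)$, write $S_\nu(\alpha)=\sum_\omega\nu(\omega)/p_\alpha(\omega)$. We give $\mathbb R^\Gamma$ its standard inner product. The first lemma is a form of Chebyshev extrapolation, proved in Appendix A.

**Lemma 1** *There are $\theta_0,\dots,\theta_d\in[1/(10d^2),1/2]$ and real numbers $\lambda_0,\dots,\lambda_d$ such that*

$$\sum_l\lambda_l=1,\qquad\sum_l|\lambda_l|\le2,\qquad\Big|\sum_l\lambda_l\theta_l^{\,t}\Big|\le2^{-d}\quad(t=1,2,\dots).$$

**Lemma 2** *For every subspace $U\subset\mathbb R^\Gamma$ of dimension at most $m$, there are $\nu_1,\dots,\nu_J\ge0$ such that:*

1. *all $\nu_j$ have the same orthogonal projection on $U$;*
2. *$\frac1J\sum_jS_{\nu_j}(\alpha)\ge2/3$ for every allocation $\alpha$;*
3. *$\min_\beta S_{\nu_j}(\beta)=O(1/R)$ for every $j$.*

Each $\nu_j$ has one part that is sampled well only by a set of techniques depending on $j$. A second part cancels the dependence on $j$ in the projection. The techniques $p_{a,0}$ sample this second part very well, so it adds little to the optimum.

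*Proof* For $\theta\in[0,1]$, let $\pi_\theta$ be the following distribution on $\Gamma$ with independent coordinates:

- With probability $\theta$, the coordinate $y_a$ is set to $0$. Otherwise it is uniform on $\mathbb Z_A$.
- With probability $\theta$, the coordinate $z_b$ is uniform on $\{0,\dots,r-1\}$. Otherwise it is uniform on $\mathbb Z_B$.

Split the $z$-coordinates into $g$ blocks of size $s$. Identify the indices $j=1,\dots,J$ with the pairs $(G,u)$, where $G$ is a block and $0\le u<r$. Let $\kappa_{j,\theta}$ be the distribution obtained by drawing from $\pi_\theta$, choosing $b\in G$ uniformly, and overwriting $z_b$ with $u$. Set

$$\psi_j=\kappa_{j,0}-\sum_l\lambda_l\kappa_{j,\theta_l}.$$

*Fourier coefficients.* Fix a character $\chi$ of $\Gamma$ and the overwritten coordinate $b$. Let $t$ count the other coordinates on which $\chi$ is non-trivial. A non-trivial character has mean zero under the uniform distribution. The mean of $\chi$ is therefore $c_{\chi,b}\theta^t$, where $|c_{\chi,b}|\le1$ and $c_{\chi,b}$ does not depend on $\theta$. Here $0^0=1$. Applying Lemma 1 and averaging over $b$ gives

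$$\Big|\sum_\omega\psi_j(\omega)\chi(\omega)\Big|\le2^{-d}. \tag{6}$$

*A translation that nearly avoids $U$.* Write $\psi_j^\gamma(\omega)=\psi_j(\omega-\gamma)$. The operator $v\mapsto(\langle\psi_j^\gamma,v\rangle)_{\gamma\in\Gamma}$ is diagonal in the basis of characters, so it has norm at most $2^{-d}$ by Eq. 6.

Let $P$ be the orthogonal projection on $U$. Applying this norm bound to an orthonormal basis of $U$ yields

$$\frac1{|\Gamma|}\sum_\gamma\|P\psi_j^\gamma\|_1^2\le\sum_\gamma\|P\psi_j^\gamma\|_2^2\le m4^{-d}\le n^{-4}.$$

Thus some $\gamma$ satisfies $\sum_j\|P\psi_j^\gamma\|_1\le J/n^2\le1/n$. We translate the labels of the cells so that $\gamma=0$. This only permutes the techniques.

*Exact agreement.* With maxima and absolute values taken pointwise, define

$$\nu_0=\sum_l|\lambda_l|\max_{j}\kappa_{j,\theta_l},\qquad e=\sum_j|P\psi_j|,\qquad \nu_j=\nu_0+e+\psi_j-P\psi_j.$$

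Then $P\nu_j=P(\nu_0+e)$, which proves part 1. Moreover,

$$\kappa_{j,0}\le\nu_j\le\kappa_{j,0}+2\nu_0+2e,\qquad\|e\|_1\le1/n. \tag{7}$$

In particular, $\nu_j\ge0$.

*No common allocation.* Under $\frac1J\sum_j\kappa_{j,0}$, each $y_a$ is uniform. Each event $z_b=u$ has probability at most $1/B+1/(sJ)=2/B$. So every technique has mean at most $3/2$ under this distribution, and so does every $p_\alpha$. Jensen's inequality and the lower bound in Eq. 7 prove part 2.

Part 3 follows from the upper bound in Eq. 7. The calculation is in Appendix B. □

### 3.3 From mass distributions to integrands

*Proof of Theorem 2* The functions $\phi_l(\cdot,0)$ and $\phi_l(\cdot,1)$ are integrable, as one sees by applying the rule to two complementary indicators. Put

$$\bar\phi_l(\omega)=\int_{\text{cell }\omega}\big(\phi_l(x,1)-\phi_l(x,0)\big)\,dx.$$

Apply Lemma 2 to the span of these $m$ vectors. Choose $\delta>0$ with $\delta\nu_j(\omega)\le\eta$ for all $j$ and $\omega$.

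Lyapunov's theorem [18] states that an atomless finite vector measure with values in a Euclidean space has convex range. Hence cell $\omega$ has a subset that carries the fraction $\delta\nu_j(\omega)$ of its length and the same fraction of each $\bar\phi_l(\omega)$. Let $E_j$ be the union of these subsets, and let $f_j=\mathbf 1_{E_j}$. Then

$$I_l(f_j)=\int_0^1\phi_l(x,0)\,dx+\delta\langle\nu_j,\bar\phi_l\rangle,\qquad S_{f_j}(\alpha)=\frac{\delta}{|\Gamma|}S_{\nu_j}(\alpha).$$

By part 1 of the lemma, the rule returns the same $\alpha$ for all $f_j$. By parts 2 and 3, some $f=f_j$ satisfies $S_f(\alpha)\ge cRS_f^*$.

Each technique is constant on cells, so $\int_{E_j}p_i\le\eta$. The Cauchy–Schwarz inequality gives $\mu^2\le\eta S_f(\beta)$ for every $\beta$. It also gives $\mu_i^2\le\eta M_i^2$ for any weights. By Eqs. 1 and 2,

$$V_1[\mathcal F]\ge V_1[F]\ge(1-\eta)S_f(\alpha)\ge\tfrac c2RS_f^*.\qquad\square$$

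### 3.4 Discussion

The weights in Theorem 2 may be negative and may be chosen with full knowledge of $f$. Thus even the optimal weights of [19] cannot make up for the allocation. Since $\eta$ is arbitrary, a larger multiple of $\mu^2$ in Eq. 3 does not help either.

It is essential that the integrals are fixed in advance. The function $S_f$ is convex [11], and its negative gradient consists of the $n$ integrals

$$D_i(\alpha)=\int f^2p_i/p_\alpha^2.$$

The set of allocations with all $\alpha_i\ge\varepsilon/n$ contains one within a factor $1/(1-\varepsilon)$ of optimal, and on this set $D_i\le n^2S_f^*/\varepsilon^2$. Projected gradient descent therefore reaches factor $1+O(\varepsilon)$ with a number of successively chosen integrals polynomial in $n/\varepsilon$. The theorem also does not cover a list drawn at random after $f$ is fixed, such as a stored pilot sample.

## 4 A nearly optimal rule with $n$ integrals

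For polynomial $m$, the integrals of [3] already match Theorem 2 up to logarithmic factors. The following rule takes one step of the iteration of Douc et al. [9] and mixes it defensively [20] with equal counts.

**Theorem 3** *The rule*

$$\alpha_i=\frac12\Big(\frac1n+\frac{M_{i,\mathrm{eq}}^2}{\sum_kM_{k,\mathrm{eq}}^2}\Big)$$

*has factor $2n^{2/3}$.*

*Proof* Write $S=S_f(\alpha)$, $D_i=D_i(\alpha)$ and $S_0=\int f^2/\bar p=n\sum_kM_{k,\mathrm{eq}}^2$. Since $p_\alpha\ge\bar p/2$,

$$D_i\le4n^2M_{i,\mathrm{eq}}^2\le8nS_0\alpha_i.$$

Also $\sum_i\alpha_iD_i=S$, so $D_i^2\le8nS_0S$. For any $\beta$, the Cauchy–Schwarz inequality gives

$$S^2\le S_f(\beta)\sum_i\beta_iD_i\le S_f(\beta)\sqrt{8nS_0S}.$$

As $S_0\le nS_f(\beta)$, it follows that $S^3\le8n^2S_f(\beta)^3$. □

## 5 Rules based on joint histograms

### 5.1 Rounding the density ratios

For $0<\varepsilon\le1$ and $\bar p(x)>0$, define

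$$q_i(x)=\varepsilon\Big(1+\Big\lfloor\frac{p_i(x)}{\varepsilon\bar p(x)}\Big\rfloor\Big).$$

The vector $q(x)$ lies in the finite set $Q$ of vectors whose entries are positive multiples of $\varepsilon$ with sum at most $2n$. On $Q$ we have $\varepsilon\le\langle\alpha,q\rangle<2n$. Put

$$\nu(q)=\int_{\{x:\,q(x)=q\}}\frac{f^2}{\bar p},\qquad T_\nu(\alpha)=\sum_{q\in Q}\frac{\nu(q)}{\langle\alpha,q\rangle},\qquad T_\nu^*=\min_\alpha T_\nu(\alpha).$$

Let $\alpha_i'=(\alpha_i+\varepsilon/n)/(1+\varepsilon)$. Since $p_i/\bar p\le q_i\le p_i/\bar p+\varepsilon$,

$$T_\nu^*\le S_f^*,\qquad S_f(\alpha')\le(1+\varepsilon)T_\nu(\alpha). \tag{8}$$

So it suffices to minimize $T_\nu$ approximately.

The *histograms of order $t$* are the numbers $\nu\{q:q_{i_1}=v_1,\dots,q_{i_t}=v_t\}$, with repeated indices allowed. They are integrals of the permitted form, and there are at most $(2n^2/\varepsilon)^t$ of them.

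A function on $Q$ has *order at most $t$* if it is a sum of functions that each depend on at most $t$ coordinates. The histograms of order $t$ determine its integral against $\nu$. The order of a product is at most the sum of the orders.

The exponent $1/4$ comes from the following inequality. For every allocation $\beta$, every $q\in Q$ and every $\tau>0$,

$$\sum_i\min\{\beta_iq_i,\tau\}\le\sqrt\tau\sum_i\sqrt{\beta_iq_i}\le\sqrt{2n\tau}. \tag{9}$$

The left side has order one. It equals $\langle\beta,q\rangle$ unless both are at least $\tau$. For fixed $\tau$, its range has length $O(\sqrt n)$, and polynomial approximation on that range saves a second square root.

### 5.2 The matching upper bound

**Theorem 4** *For any $n$ techniques and any integer $1\le k\le n^{1/4}$, there is a rule with at most $2^{3L^2k}$ integrals and factor $800L^3\Phi(n,k)$.*

In this subsection $\varepsilon=1$, and $R$ now denotes $\Phi(n,k)=\min\{n^{2/3}/k^2,\ n^{3/4}/k^3\}$. We use the Fejér kernel in the following form, proved in Appendix A.

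**Lemma 3** *There is a polynomial $K$ of degree $k-1$ such that, for $0\le v\le k^2$,*

$$0\le K(v)\le1,\qquad K(v)\ge1-v/3,\qquad vK(v)\le1.$$

The main step shows that measures with the same histograms can share an allocation, on average.

**Lemma 4** *Let finitely many non-negative measures $\nu_j$ on $Q$ have the same histograms of order $(L+1)k$, and let $T_{\nu_j}(\beta_j)\le\sigma$ for allocations $\beta_j$. Draw $j$ from any distribution and put $\bar\beta=\mathbb E\beta_j$. Then*

$$\mathbb E\,T_{\nu_j}(\bar\beta)\le200L^2R\sigma.$$

*Proof* Write $u_j=\langle\beta_j,q\rangle$ and $u=\mathbb Eu_j$. The points with $u_j<Ru$ contribute at most $R\sigma$ to $T_{\nu_j}(\bar\beta)$. Every other point lies in a set

$$\mathcal B_j=\{q:\ \ell\le u<2\ell,\ u_j\ge R\ell\}$$

for some $\ell\in\{1,2,4,\dots,2^{L-1}\}$. Fix $\ell$ and put $\delta=\mathbb E\nu_j(\mathcal B_j)$. It suffices to prove $\delta/\ell\le192LR\sigma$ and to sum over the $L$ levels. Set

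$$\tau_1=\frac{8\ell\min\{\sqrt n,\ n/R\}}{k^2}\ge8\ell,\qquad\tau_2=\frac{4L\ell n}{k^4}\ge4L\ell.$$

The inequalities use $k^2\le\sqrt n$ and $k^2\le n/R$. We build a test function from three factors.

*First factor.* Let $I(q)$ be the set of indices $i$ with $q_i\ge R\ell/2$ and $\bar\beta_iq_i\le2\ell$. The function

$$H_j(q)=\sum_{i\in I(q)}\beta_{j,i}q_i$$

has order one. On $\mathcal B_j$, every index satisfies the second condition, and those that fail the first contribute at most $R\ell/2$ to $u_j$. Hence $H_j\ge R\ell/2$ on $\mathcal B_j$.

*Second factor.* Put $H=\mathbb EH_j\le u$. Equation 9 gives $H\le2\sqrt{n\ell}$. Since $|I(q)|\le4n/(R\ell)$, we also have $H\le8n/R$. Thus $H\le k^2\tau_1$ on all of $Q$, and Lemma 3 gives

$$H\,K(H/\tau_1)\le\tau_1\ \text{ on }Q,\qquad K(H/\tau_1)\ge\tfrac{11}{12}\ \text{ where }u<2\ell. \tag{10}$$

*Third factor.* Put

$$v_j=\sum_i\min\{\beta_{j,i}q_i,\ 2\tau_2\},\qquad W_j=K(v_j/\tau_2)^L.$$

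By Eq. 9, $v_j\le2\sqrt{n\tau_2}\le k^2\tau_2$, so Lemma 3 applies and $0\le W_j\le1$. If $u_j\ge2\tau_2$, then $v_j\ge2\tau_2$, and so $W_j\le2^{-L}\le1/u_j$. Bernoulli's inequality and $v_j\le u_j$ give $W_j\ge1-Lu_j/(3\tau_2)$. Therefore

$$W_j\le2\tau_2/u_j\ \text{ on }Q,\qquad\mathbb EW_j\ge\tfrac56\ \text{ where }u<2\ell. \tag{11}$$

*Exchanging the measures.* Let $j'$ be an independent copy of $j$. The non-negative function

$$\chi_{j,j'}=H_j\,K(H/\tau_1)\,W_{j'}$$

has order at most $1+(L+1)(k-1)\le(L+1)k$. Its integrals against $\nu_j$ and $\nu_{j'}$ are therefore equal.

In the first integral, average over $j'$ and restrict to $\mathcal B_j$. In the second, average over $j$. Equations 10 and 11 give

$$\frac{\delta R\ell}{3}\le\mathbb E\int\chi_{j,j'}\,d\nu_j=\mathbb E\int H\,K(H/\tau_1)\,W_{j'}\,d\nu_{j'}\le2\tau_1\tau_2\sigma.$$

Consequently,

$$\frac\delta\ell\le\frac{192L\sigma}{R}\cdot\frac{n\min\{\sqrt n,\ n/R\}}{k^6}\le192LR\sigma.$$

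The last step holds because $R^2=n^{3/2}/k^6$ or $R^3=n^2/k^6$. □

*Proof of Theorem 4* The rule reads the histograms of order $(L+1)k$. Their number is at most $(2n^2)^{(L+1)k}\le2^{3L^2k}$.

Let $\mathcal C$ be the set of non-negative measures on $Q$ with the observed histograms. They all have the same total mass $S_0$, and they satisfy $2^{-L}S_0<T_\nu^*\le S_0$. Fix one of the $L$ values $\sigma=S_0,S_0/2,\dots,S_0/2^{L-1}$.

For finitely many continuous convex functions on the simplex, the minimax theorem [21] states that

$$\min_\alpha\max_jT_{\nu_j}(\alpha)=\max_{\text{law of }j}\ \min_\alpha\mathbb E\,T_{\nu_j}(\alpha).$$

By Lemma 4, any finite set of measures $\nu\in\mathcal C$ with $T_\nu^*\le\sigma$ therefore has a common allocation with $T_\nu\le200L^2R\sigma$. By compactness of the simplex, one allocation $\alpha_\sigma$ serves all such measures.

Let $\alpha$ be the average of the $L$ allocations $\alpha_\sigma$. It depends only on the histograms. For the true measure $\nu$, choose $\sigma$ with $\sigma/2<T_\nu^*\le\sigma$. Then

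$$T_\nu(\alpha)\le L\,T_\nu(\alpha_\sigma)\le400L^3R\,T_\nu^*.$$

The rule returns $\alpha'$, and Eq. 8 completes the proof. □

### 5.3 A factor close to one

At the end of the range, the logarithmic loss in the factor can be removed.

**Theorem 5** *For any $n$ techniques and any $0<\varepsilon\le1/2$, there is a rule with factor $1+\varepsilon$ and $m$ integrals, where*

$$\log m=O\big((n/\varepsilon)^{1/4}\log^2(n/\varepsilon)\big).$$

*Proof* Round with parameter $\varepsilon$. Choose $1\le\Lambda=O(\log(n/\varepsilon))$ with $(2\Lambda+1)e^{-\Lambda}\le\varepsilon^2/(2n)$. Fix $\alpha$ and put $u=\langle\alpha,q\rangle$. Since $u\ge\varepsilon$,

$$\Big|\frac1u-\int_0^{\Lambda/\varepsilon}e^{-wu}\,dw\Big|\le\frac{e^{-\Lambda}}{\varepsilon}.$$

For $0\le w\le\Lambda/\varepsilon$, let $v_w=\sum_i\min\{w\alpha_iq_i,\Lambda\}$. Either $v_w=wu$ or both are at least $\Lambda$, so $|e^{-wu}-e^{-v_w}|\le e^{-\Lambda}$. By Eq. 9, $v_w\le b:=\Lambda\sqrt{2n/\varepsilon}$.

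For $b\ge\Lambda\ge1$, there is a polynomial $P$ of degree $O(\sqrt{b\Lambda})$ with $|P(v)-e^{-v}|\le e^{-\Lambda}$ on $[0,b]$ [22, Theorem 4.1]. The function $\chi_\alpha=\int_0^{\Lambda/\varepsilon}P(v_w)\,dw$ thus has order at most $t=O(\Lambda(n/\varepsilon)^{1/4})$, and

$$\Big|\chi_\alpha-\frac1u\Big|\le\frac{(2\Lambda+1)e^{-\Lambda}}\varepsilon\le\frac{\varepsilon}{2n}\le\frac\varepsilon u.$$

So the histograms of order $t$ determine every $T_\nu(\alpha)$ to relative error $\varepsilon$. Minimizing this approximation and applying Eq. 8 gives factor $(1+\varepsilon)^2/(1-\varepsilon)$, with at most $(2n^2/\varepsilon)^t$ integrals. Replacing $\varepsilon$ by $\varepsilon/4$ finishes the proof. □

### 5.4 Discussion

The histograms can be estimated from an equal-count run by adding squared sample values into bins. For $\log m$ at least a fixed power of $n$, Theorems 2 and 4 show that no other choice of integrals improves on them by more than logarithmic factors in the worst case. These rules establish that the lower bound is tight. We make no claim about their running time or the number of pilot samples they need.

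## 6 Results

*Proof of Theorem 1* For $m\ge n$, the parameter $d$ of Theorem 2 is at most $4\log m$. That theorem and the trivial bound $\rho\ge1$ give the lower bound.

For the upper bound, put $k_0=\log m/(3L^2)$. If $k_0<1$, then $\Phi(n,\log m)\ge n^{2/3}/(27L^6)$, and Theorem 3 suffices.

Otherwise, apply Theorem 4 with $k=\lfloor\min\{k_0,n^{1/4}\}\rfloor$. We have $\Phi(n,t/\lambda)\le\lambda^3\Phi(n,t)$ for $\lambda\ge1$, and $\Phi(n,t)=1$ for $t\ge n^{1/4}$. Hence

$$\Phi(n,k)\le8\,\Phi(n,k_0)\le216L^6\,\Phi(n,\log m).\qquad\square$$

Table 2 lists the consequences as $n\to\infty$. The first and fourth rows use the more precise logarithmic factors of Theorem 2.

**Table 2** Best worst-case factor of a rule with $m\ge n$ integrals

| Number of integrals | $\rho(n,m)$ |
|---|---|
| $m\le n^b$, with $b$ fixed | Between $\Omega_b(n^{2/3}/\log^{8/3}n)$ and $2n^{2/3}$ |
| $\log m\sim n^a$, with $0<a\le1/12$ | $n^{2/3-2a+o(1)}$ |
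| $\log m\sim n^a$, with $1/12\le a\le1/4$ | $n^{3/4-3a+o(1)}$ |
| $\log m=o(n^{1/4}/\log^{1/3}n)$ | Tends to infinity |
| $\log m\ge C_\varepsilon\,n^{1/4}\log^2n$ | At most $1+\varepsilon$ |

The two regimes meet at factor $\sqrt n$, which already takes $\exp(n^{1/12+o(1)})$ integrals.

## 7 Conclusions

We have determined, up to logarithmic factors, how far the worst-case factor $n$ of equal counts can be reduced by a formula in $m\ge n$ integrals fixed in advance. The $n$ quantities $M_{i,\mathrm{eq}}$ of [3] suffice for the exponent $2/3$, and no list of $\exp(n^{o(1)})$ integrals gives a smaller exponent. A constant factor above 1 takes $\exp(n^{1/4+o(1)})$ integrals.

The lower bound is asymptotic and says nothing about the common case of two or three techniques. With many techniques, it shows that a better exponent at polynomial cost requires a different use of the data, such as revising the integrals during the run or keeping the samples.

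## Appendix A: Two polynomial lemmas

*Proof of Lemma 1* Put $\xi=1+1/(2d^2)$, $\xi_l=\cos(l\pi/d)$ and $\theta_l=(\xi-\xi_l)/5$. Then $1/(10d^2)\le\theta_l\le1/2$.

Let $\lambda_l$ be the value at $\xi$ of the $l$-th Lagrange basis polynomial for the nodes $\xi_0,\dots,\xi_d$. Its sign is $(-1)^l=\mathsf T_d(\xi_l)$, where $\mathsf T_d$ is the Chebyshev polynomial. Interpolating $\mathsf T_d$ gives

$$\sum_l|\lambda_l|=\mathsf T_d(\xi)\le\mathsf T_d(\cosh(1/d))=\cosh1<2.$$

Interpolating $v\mapsto((\xi-v)/5)^t$ gives $\sum_l\lambda_l=1$, and $\sum_l\lambda_l\theta_l^t=0$ for $1\le t\le d$. For $t>d$, this sum has absolute value at most $2\cdot2^{-t}\le2^{-d}$. □

*Proof of Lemma 3* Define $K$ by

$$K(k^2\sin^2\varphi)=\frac{\sin^2k\varphi}{k^2\sin^2\varphi}=\frac1{k^2}\sum_{a,b=1}^k\cos\big(2(a-b)\varphi\big).$$

The last expression is a polynomial of degree $k-1$ in $\cos2\varphi=1-2\sin^2\varphi$, and it is at most 1. The middle expression shows that $K(v)\ge0$ and $vK(v)\le1$.

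Finally, $\cos2j\varphi\ge1-2j^2\sin^2\varphi$ for integer $j$, and $\sum_{a,b}(a-b)^2=k^2(k^2-1)/6$. These give $K(v)\ge1-v/3$. □

## Appendix B: Part 3 of Lemma 2

Let $j=(G,u)$. Let $\beta$ give weight $1/(2h)$ to each $p_{a,0}$, and weight $1/(2s)$ to each $p'_{b,u}$ with $b\in G$. With

$$Y=\#\{a:y_a=0\},\qquad Z_j=\#\{b\in G:z_b=u\},$$

we have

$$p_\beta=\frac12+\frac{A}{4h}Y+\frac J4Z_j.$$

We bound the three terms on the right of Eq. 7. Under $\kappa_{j,0}$ we have $Z_j\ge1$, so this term contributes at most $4/J\le32/R$. Since $p_\beta\ge1/2$, the term $2e$ contributes at most $4/n\le4/R$.

It remains to bound $S_{\nu_0}(\beta)$. Fix $\theta=\theta_l$ and take expectations under $\pi_\theta$. For $0\le u'<r$, the event $z_b=u'$ has probability

$$\zeta=\theta/r+(1-\theta)/B\ge1/(10d^2r).$$

By independence, overwriting a coordinate has the same effect as conditioning on its value. Thus $\kappa_{j',\theta}=\pi_\theta Z_{j'}/(s\zeta)$ for every $j'$. Since $y$ and $z$ are independent,

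$$\sum_\omega\frac{\max_{j'}\kappa_{j',\theta}(\omega)}{p_\beta(\omega)}\le\frac{\mathbb E\max_{j'}Z_{j'}}{s\zeta}\cdot\mathbb E\,\frac1{\frac12+\frac{A}{4h}Y}. \tag{12}$$

Each $Z_{j'}$ is binomial with parameters $s$ and $\zeta$, so $\mathbb E\exp(Z_{j'})\le\exp(2s\zeta)$. Jensen's inequality gives

$$\mathbb E\max_{j'}Z_{j'}\le\ln\sum_{j'}\mathbb E\exp(Z_{j'})\le L+2s\zeta.$$

The first factor in Eq. 12 is therefore at most $2+10d^2rL/s$.

The variable $Y$ is binomial with $h$ trials and success probability at least $\theta$. Hence $\Pr(Y=0)\le\exp(-L)\le1/n$ and $\mathbb E[1/(1+Y)]\le1/(h\theta)$. Using $1/Y\le2/(1+Y)$ for $Y\ge1$, the second factor is at most

$$\frac2n+\frac8{A\theta}\le\frac{10}{A\theta}\le\frac{4000\,d^4L}{n}.$$

Summing with the coefficients $|\lambda_l|$ and applying Eqs. 4 and 5, we obtain

$$S_{\nu_0}(\beta)=O\Big(\frac{d^4L}{n}+\frac{d^6L^2r}{sn}\Big)=O(1/R).\qquad\square$$
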